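\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{\Large The Price of a Network in Risk-Aware\\ Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that observe only their own costs and talk only to their neighbors can minimize an expected team cost as well as a central controller can. Risk-aware objectives such as the conditional value-at-risk (CVaR) raise an obstacle that training does not remove. The best action depends on the cost that the team has accumulated, and when costs are random, no agent knows this quantity in time. In this paper, we determine the resulting worst-case loss on every graph. It is of order $\Lambda$, where $\Lambda^2$ is the mean of $\min\{d_n,d_l,\lceil 1/(1-\gamma)\rceil\}$ over pairs of agents, $d_n$ is the distance from agent $n$ to the controller, and $\gamma\ge1/2$ is the discount factor. The upper and lower bounds hold for every law-invariant coherent risk measure on an $L^p$ space, $p<\infty$, other than the expectation, with constants that depend only on the risk measure. In particular, the loss stays bounded as the horizon grows. The upper bound follows from an emulation theorem: the network can reproduce the state-action law of any centralized policy exactly, while changing its total cost by $O(\Lambda)$. We give a distributed learning algorithm that attains the bound. When every agent selects its own action, the loss is of order $\sqrt{\min\{D,1/(1-\gamma)\}}$, where $D$ is the diameter.
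\end{abstract}

\section{Introduction}\label{sec:intro}

In sensor networks, buildings, and power systems, the cost of a decision is incurred at many sites, and each site measures only its own share. Distributed multi-agent reinforcement learning (MARL) asks whether such a system can be controlled optimally by passing messages along a graph. For the expected discounted cost, the answer is yes. QD-learning~\cite{kar} reaches the centralized optimum on every connected graph, even when local costs are random. An optimal policy needs only the current state, so the graph plays no role once learning is over.

Al Maruf \emph{et al.}~\cite{maruf} posed the corresponding problem for the \emph{conditional value-at-risk (CVaR)}~\cite{ru} of the team cost. They assumed deterministic costs and proved that a CVaR variant of QD-learning reaches consensus. Their Bellman operator builds on the risk-level decomposition in~\cite{chow}, which does not give the optimal value in general~\cite{hau}, and we do not use it. The standard exact method augments the state with the accumulated cost~\cite{bo}, and recent single-agent learning guarantees rely on such augmentation~\cite{muni,chavez}. With the random costs of~\cite{kar}, however, the accumulated cost is scattered over the network, and the controller's knowledge of it is always out of date. This remains so when the model is known and bandwidth is unlimited. The question raised by~\cite{maruf} therefore has a part that precedes the design of any algorithm: \emph{how close to the centralized risk-aware optimum can a network come?}

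The structure of optimal control under delayed information has been studied at length~\cite{wits,altman,lamperski}. The closest quantitative result that we know is by Liotet \emph{et al.}~\cite{liotet}. For Lipschitz policies and value functions, they bound the loss from a delayed state by the uncertainty in that state times the horizon $1/(1-\gamma)$, and they give a matching example. Such an argument pays for the missing information at every step. It also needs smoothness that optimal CVaR policies may lack. CVaR has been optimized over networks~\cite{wang26} and under delayed feedback~\cite{wang24} in problems without a controlled state, and deep risk-sensitive MARL has used centralized training with decentralized execution~\cite{rmix}. To our knowledge, the loss that a graph imposes on risk-aware sequential control has not been determined.

In this paper, we show that the missing information has to be paid for only once. Our controller does not estimate the costs that it has not yet seen. It feeds the centralized policy \emph{virtual} costs that have exactly the right law. Each virtual cost is withdrawn from a random register, and the true cost is deposited when it arrives. The withdrawal is designed so that the law of the register never changes, and so errors cannot build up. Our contributions are as follows.
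\begin{itemize}
\item We prove that a network can emulate every centralized policy, using one scalar register per hop. No mixing or smoothness is assumed, and the agents' costs may be arbitrarily correlated with each other.
\item We prove a matching lower bound on every graph, for every law-invariant coherent risk measure on $L^p$ except the expectation.
\item For CVaR at level $y$, we show that the loss grows as $\sqrt{\log(1/y)}$, down to very small $y$.
\item We give a learning algorithm that attains the bound with logarithmically many numbers per link per step, and we settle the case in which all agents act.
\end{itemize}

Sec.~\ref{sec:setup} formulates the problem and states the main theorem. Sec.~\ref{sec:emul} constructs the emulator, and Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:algo} gives the learning algorithm, Sec.~\ref{sec:ex} evaluates the loss on example networks, and Sec.~\ref{sec:concl} concludes.

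\section{Setup and Problem Formulation}\label{sec:setup}

This section describes the game, the information available to the controller, and the risk measures that we treat.

\subsection{Setup}

There are $N$ agents at the vertices of a connected undirected graph $\mathcal G$. A \emph{game} $M$ consists of finite state and action sets $\mathcal S,\mathcal A$, an initial state $s_0$, and finitely supported laws $P(\cdot|s,a)$ on $\mathcal S\times[-1,1]^N$. At time $t$ the controller selects $a_t$, and $(s_{t+1},c_{1,t},\dots,c_{N,t})$ is drawn from $P(\cdot|s_t,a_t)$. As in~\cite{kar,maruf}, states and actions are global, while $c_{n,t}$ is seen by agent $n$ alone. The team cost is
\[
C=\sum_{t\ge0}\gamma^t\,\frac1N\sum_{n=1}^N c_{n,t}.
\]
Throughout, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$, and $T=\lceil H\rceil$.

\subsection{Policies on a Network}

The controller is attached to one or more vertices, and $d_n$ is the distance from agent $n$ to the nearest of them. A message crosses one edge per step. A \emph{$d$-policy} selects $a_t$ as a measurable function of an independent random seed $\omega$, the trajectory $(s_0,a_0,\dots,s_t)$, and the costs
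\[
c_{n,u},\qquad u\le t-1-d_n,\quad 1\le n\le N .
\]
Relaying all costs implements any $d$-policy. Conversely, every protocol on $\mathcal G$ induces a $d$-policy, whatever its messages contain. A \emph{centralized} policy is a $0$-policy. Our bounds hold for every nonzero vector $d$ of nonnegative integers, so they also cover slow links. The \emph{run} of a policy consists of its seed and all states, actions, and costs. We write $C^\pi$ for the team cost under $\pi$.

\subsection{Risk Measures}

A risk measure $\rho$ is \emph{coherent} if it is monotone, subadditive, positively homogeneous, and satisfies $\rho(Z+b)=\rho(Z)+b$ for constants $b$. We call $\rho$ \emph{regular} if it is a law-invariant coherent risk measure on $L^p$ of an atomless probability space, for some $2\le p<\infty$, and
\begin{equation}\label{eq:lip}
|\rho(Z)-\rho(Z')|\le L\|Z-Z'\|_p
\end{equation}
for some $L<\infty$. Coherent expectiles and mean-semideviation measures are regular. So is
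\begin{equation}\label{eq:cvar}
\CVaR_y(Z)=\min_{b\in\mathbb R}\big\{b+y^{-1}\E(Z-b)_+\big\},
\end{equation}
for every $p$, with $L=y^{-1/p}$. By \eqref{eq:cvar}, $\CVaR_y$ is concave in the law of $Z$, and $\CVaR_y(Z)\ge\E[Z|E]$ whenever $\PP(E)\ge y$.

Let $q_W$ be the quantile function of $W$, and let $S_W(z)=\PP(W>z)$. We need the following standard form of the spectral representation~\cite{kusuoka,fs}.

\begin{prop}[Supporting spectrum]\label{prop:spec}
Let $\rho$ be regular and $Z\in L^p$. There is a nondecreasing probability density $\sigma\in L^{p/(p-1)}(0,1)$ such that $\rho_\sigma(W):=\int_0^1\sigma q_W$ is at most $\rho(W)$ for all $W\in L^p$, with equality at $W=Z$.
\end{prop}

\begin{proof}
Let $\zeta$ be a subgradient of $\rho$ at $Z$. By coherence, $\zeta\ge0$, $\E\zeta=1$, and $\E[\zeta W]\le\rho(W)$ with equality at $Z$. Write $\zeta=\sigma(U)$ with $\sigma=q_\zeta$ and $U$ uniform. Law invariance gives $\rho_\sigma(W)=\E[\zeta q_W(U)]\le\rho(W)$. The Hardy--Littlewood inequality gives $\rho_\sigma(Z)\ge\E[\zeta Z]=\rho(Z)$.
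\end{proof}

With the concave function $\phi(s)=\int_{1-s}^1\sigma$, we have
\begin{equation}\label{eq:dist}
\rho_\sigma(W)=\int_{\mathbb R}\big(\phi(S_W(z))-\mathbf 1_{z<0}\big)\,dz .
\end{equation}
Hence $\rho_\sigma$ is also concave in the law of $W$.

\subsection{Problem Formulation}

Let $V_d(M)$ be the infimum of $\rho(C^\pi)$ over $d$-policies. We want to determine the \emph{price of the network},
\[
\Delta_\rho=\sup_M\big(V_d(M)-V_0(M)\big),
\]
where $N$, $d$, and $\gamma$ are fixed. Let $w_j$ be the fraction of agents with $d_n>j$, and define
\begin{equation}\label{eq:Lambda}
\Lambda^2=\sum_{j=0}^{T-1}w_j^2=\frac1{N^2}\sum_{n,l}\min\{d_n,d_l,T\}.
\end{equation}

\begin{theorem}[Price of a network]\label{thm:main}
(i) For every regular $\rho$ other than the expectation, there are constants $c_\rho,K_\rho>0$ such that, for all $N$, $d$, and $\gamma$,
\[
c_\rho\Lambda\le\Delta_\rho\le K_\rho\Lambda .
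\]
(ii) Let $0<y\le1/2$, $\ell=\log_2(1/y)$, and $r\in(1,2]$. Then
\begin{align*}
\Delta_{\CVaR_y}&\le K_r\big(\sqrt\ell\,\Lambda+\ell^r w_0\big),\\
\Delta_{\CVaR_y}&\ge c\,\min\big\{\sqrt\ell\,\Lambda,\ \Lambda^2/w_0\big\},
\end{align*}
where $c>0$ is absolute and $K_r$ depends only on $r$.
\end{theorem}

Both bounds in (ii) are of order $\sqrt\ell\,\Lambda$ when $\ell^{r-1/2}\le\Lambda/w_0$. For the expectation the price is zero. Note that $\Lambda^2\le\max_n d_n$ for every $\gamma$, and that no bound involves $|\mathcal S|$ or $|\mathcal A|$.

\section{Emulator Construction}\label{sec:emul}

In this section, we prove the upper bounds. Fix $r\in(1,2]$. The letter $K$ denotes constants that depend only on $r$.

Our first result provides the law of the register. It is a single density that has \emph{every} distribution on $[-1,1]$ as a convolution factor. A Gaussian cannot serve, since its factors are all Gaussian or degenerate. The lemma is in the spirit of the convolution quotients of Ruzsa and Sz\'ekely~\cite{rs}. Its proof combines Ingham's product~\cite{ingham} with the Neumann series used in Wiener's lemma.

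\begin{lemma}[Register density]\label{lem:g}
There is an even, strictly positive probability density $g$ on $\mathbb R$ such that:

(a) $\int|z|^kg(z)\,dz\le K^k(k!)^r$ for all integers $k\ge1$;

(b) for each probability measure $\mu$ on $[-1,1]$, there is a probability density $g_\mu$ with $\mu*g_\mu=g$ everywhere.
\end{lemma}

\begin{proof}
Let $\lambda(z)=\exp(|z|^{1/r})$, so that $\lambda(z+z')\le\lambda(z)\lambda(z')$, and write $\|h\|_\lambda=\int|h|\lambda$. Choose $1<r'<r$ and numbers $b_k$ proportional to $k^{-r'}$ with $\sum_{k\ge1}b_k=1/2$. Set
\[
\Phi(z)=\prod_{k\ge1}\Big(\frac{\sin b_kz}{b_kz}\Big)^2,\qquad
\psi(z)=\Phi(z)\frac{\sin2z}{\pi z}.
\]
The function $\Phi\ge0$ is the characteristic function of a sum $V$ of independent uniform variables, and $|V|\le1$. Each factor is at most $1$, and it is at most $e^{-2}$ if $b_k|z|\ge e$. Counting the latter factors gives $\Phi(z)\le K\exp(-|z|^{1/r'}/K)$. Thus $\|\Phi\|_\lambda$ and $\|\psi\|_\lambda$ are finite. By dominated convergence, there is $b>0$ such that
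\begin{equation}\label{eq:shift}
\|\psi-\psi(\cdot-z)\|_\lambda\le1/3\quad\text{for all }|z|\le b .
\end{equation}

Let $f$ be the probability density proportional to $\Phi*(1/\lambda)$. It is even, positive, and continuous. Since $1/\lambda(z-z')\le\lambda(z')/\lambda(z)$, we have
\begin{equation}\label{eq:moderate}
f(z-z')\le\lambda(z')f(z),\qquad f\le K/\lambda .
\end{equation}
The Fourier transform of $f$ vanishes outside $[-1,1]$, because that of $\Phi$ does. The Fourier transform of $\psi$ at $\tau$ is $\PP(|\tau-V|\le2)$, which equals $1$ on $[-1,1]$. Therefore $\psi*f=f$.

Now let $\mu$ be a probability measure on $[-b,b]$, and put $\chi=\psi-\mu*\psi$. By \eqref{eq:shift}, $\|\chi\|_\lambda\le1/3$. By \eqref{eq:moderate}, $|h|\le f$ then implies $|\chi*h|\le f/3$. Hence the series
\[
f_\mu=f+\chi*f+\chi*\chi*f+\cdots
\]
converges uniformly and in $L^1$, and $f/2\le f_\mu\le3f/2$. Convolution with $\psi$ fixes each term, so $\psi*f_\mu=f_\mu$. It follows that
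\[
\mu*f_\mu=\mu*\psi*f_\mu=f_\mu-\chi*f_\mu=f .
\]
Integrating shows that $\int f_\mu=1$. The rescaled density $g(z)=bf(bz)$ thus satisfies (b). Part (a) follows from \eqref{eq:moderate}, since $\int|z|^k/\lambda=2r\,\Gamma(rk+r)\le K^k(k!)^r$.
\end{proof}

We will add up independent registers. The next estimate is of a known type~\cite{hmo}, and we include its short proof.

\begin{lemma}\label{lem:sum}
Let $G^0,\dots,G^{T-1}$ be independent with density $g$, and let $\Sigma=\sum_{j<T}w_jG^j$. For all $p\ge2$, we have $\|\Sigma\|_p\le K(\sqrt p\,\Lambda+p^rw_0)$.
\end{lemma}

\begin{proof}
It suffices to treat even integers $p$. Let $m_k$ be the $k$th moment of $g$, and let $K_0$ be the constant in Lemma~\ref{lem:g}(a). Odd moments vanish. For $2\le2k\le p$,
\[
\frac{m_{2k}}{(2k)!}\le K_0^{2k}((2k)!)^{r-1}\le2K_0^{2k}p^{(r-1)(2k-2)} .
\]
Set $1/\tau=K_0(2p^{r-1}w_0+\Lambda/\sqrt p)$, so that $K_0\tau w_jp^{r-1}\le1/2$ for all $j$. The multinomial expansion gives
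\begin{align*}
\frac{\tau^p\,\E\Sigma^p}{p!}&\le\prod_{j<T}\sum_{k=0}^{p/2}\frac{(\tau w_j)^{2k}m_{2k}}{(2k)!}\\
&\le\prod_{j<T}\big(1+3K_0^2\tau^2w_j^2\big)\le e^{3p}.
\end{align*}
Hence $\|\Sigma\|_p\le e^3p/\tau$.
\end{proof}

We pass from delays $0$ to delays $d$ one hop at a time. Let $d\wedge j$ have entries $\min\{d_n,j\}$. Fix $j$ with $w_j>0$, and call agent $n$ \emph{far} if $d_n>j$ and \emph{near} otherwise. Let $h_t$ consist of $(s_0,a_0,\dots,s_t)$ and the near costs $c_{n,u}$ with $u\le t-1-d_n$. Let $x_t$ be the vector of far costs from time $t-1-j$, which is empty for $t\le j$. A $(d\wedge j)$-policy has the form
\[
a_t=\pi_t(\omega,h_t,x_1,\dots,x_t).
\]
It is a $(d\wedge(j+1))$-policy if $a_t$ does not use $x_t$.

There are kernels $Q$ and $\nu$, the same for all such policies, for which the law of $(h_t,x_t)$ given $(\omega,h_{t-1},x_1,\dots,x_{t-1})$ is
\begin{equation}\label{eq:factor}
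Q(h_t|h_{t-1},a_{t-1})\,\nu(x_t|h_t).
\end{equation}
To see this, generate the outcome of step $u$ in stages: first $s_{u+1}$, then the near costs in order of increasing $d_n$, and last the far costs. Draw each item from its conditional law given $(s_u,a_u)$ and the earlier items of that step, at the time when it first becomes visible. This order respects visibility, because near agents have $d_n\le j$. Every variable conditioned on belongs to the near history, which gives \eqref{eq:factor}.

For a far cost vector $x$, let $\xi_t(x)\in[-1,1]$ be $\gamma^{t-1-j}$ times the mean of its entries, with $\xi_t=0$ for $t\le j$. The far agents contribute $w_j\sum_t\xi_t(x_t)$ to $C$. Let $\mu_t$ be the law of $\xi_t(x)$ when $x\sim\nu(\cdot|h_t)$.

Given a $(d\wedge j)$-policy $\pi$ with seed $\omega$, we define a policy $\pi'$. Its seed consists of $\omega$, an independent register $G_0\sim g$, and fresh randomness for each step. At time $t\ge1$, it draws a virtual cost vector $\hat x_t$, giving the value $x$ probability
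\begin{equation}\label{eq:draw}
\nu(x|h_t)\,\frac{g_{\mu_t}\big(G_{t-1}-\xi_t(x)\big)}{g(G_{t-1})}.
\end{equation}
These probabilities sum to one by Lemma~\ref{lem:g}(b). At every time $t\ge0$, it plays $a_t=\pi_t(\omega,h_t,\hat x_1,\dots,\hat x_t)$. When $x_t$ arrives one step later, it sets
\begin{equation}\label{eq:reg}
G_t=G_{t-1}-\xi_t(\hat x_t)+\xi_t(x_t).
\end{equation}
Thus $\pi'$ is a $(d\wedge(j+1))$-policy. We call $(\omega,(h_t,\hat x_t)_{t\ge0})$ its \emph{virtual run}, and we write $\hat C$ for the team cost computed from that run. Rule \eqref{eq:draw} steers the virtual total toward the true one, yet $\pi$ cannot detect the steering. Kyle's informed trader~\cite{kyle} achieves a similar effect in a Gaussian model.

\begin{lemma}[One hop]\label{lem:hop}
The virtual run of $\pi'$ has the law of a run of $\pi$. The limit $G_\infty=\lim_tG_t$ has density $g$ and is independent of the virtual run. Moreover,
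\begin{equation}\label{eq:tele}
C^{\pi'}=\hat C+w_j(G_\infty-G_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $(\omega,h_t,\hat x_1,\dots,\hat x_t)$. We show by induction that $G_t$ has density $g$ and is independent of $\mathcal F_t$. This holds for $t=0$. Assume it for $t-1$.

The action $a_{t-1}$ is $\mathcal F_{t-1}$-measurable. Apply \eqref{eq:factor} to $\pi'$. Given $\mathcal F_{t-1}$ and $G_{t-1}$, the pair $(h_t,x_t)$ has law \eqref{eq:factor}, which does not involve $G_{t-1}$. So, given $\mathcal F_{t-1}$ and $h_t$, the register $G_{t-1}\sim g$, the vector $x_t\sim\nu(\cdot|h_t)$, and the randomness used in \eqref{eq:draw} are independent.

Keep this conditioning, and let $R=G_{t-1}-\xi_t(\hat x_t)$. By \eqref{eq:draw}, the joint density of $(\hat x_t,R)$ at $(x,z)$ is
\[
g(z+\xi_t(x))\,\frac{\nu(x|h_t)\,g_{\mu_t}(z)}{g(z+\xi_t(x))}=\nu(x|h_t)\,g_{\mu_t}(z).
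\]
Hence $\hat x_t$, $R$, and $x_t$ are conditionally independent. It follows that $G_t=R+\xi_t(x_t)$ has density $\mu_t*g_{\mu_t}=g$ given $\mathcal F_t$. This completes the induction.

The computation also shows that $(h_t,\hat x_t)$ has law \eqref{eq:factor} given $\mathcal F_{t-1}$. Since the actions are those of $\pi$, the first claim follows. The increments in \eqref{eq:reg} decay geometrically, so $G_\infty$ exists. For $t\ge s$, the variable $G_t$ has density $g$ and is independent of $\mathcal F_s$. Letting $t\to\infty$ and then $s\to\infty$ proves the second claim. The true and virtual runs have the same near costs, so summing \eqref{eq:reg} gives \eqref{eq:tele}.
\end{proof}

We can now prove the central result of this section.

\begin{theorem}[Emulation]\label{thm:emul}
For every game and every centralized policy $\pi$, there are a $d$-policy $\tilde\pi$ and a coupling of the two runs under which all states and actions coincide and
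\[
\|C^{\tilde\pi}-C^\pi\|_p\le K\big(\sqrt p\,\Lambda+p^rw_0\big)\quad\text{for all }p\ge2 .
\]
\end{theorem}

\begin{proof}
Let $\pi^0=\pi$. For $j<T$, obtain the $(d\wedge(j+1))$-policy $\pi^{j+1}$ from $\pi^j$ by Lemma~\ref{lem:hop}, and call its register $G^j$. Obtain $\tilde\pi$ from $\pi^T$ in the same way with $j=T$, except that $\hat x_t$ is drawn directly from $\nu(\cdot|h_t)$, with no register. Stages with $w_j=0$ are skipped. The policy $\tilde\pi$ never uses the costs of agents with $d_n>T$, so it is a $d$-policy.

By \eqref{eq:factor}, the virtual run of $\tilde\pi$ is distributed as a run of $\pi^T$. Its cost differs from $C^{\tilde\pi}$ by
\[
J=w_T\sum_{t>T}\big(\xi_t(x_t)-\xi_t(\hat x_t)\big).
\]
The summands are martingale differences. The squares of their bounds add up to at most $4w_T^2/(1-\gamma^2)\le4Tw_T^2\le4\Lambda^2$. Azuma's inequality gives $\|J\|_p\le K\sqrt p\,\Lambda$.

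Runs include seeds, so a run of $\pi^{j+1}$ determines its virtual run, which is distributed as a run of $\pi^j$. Descending from $\tilde\pi$ in this way places runs of $\pi^T,\dots,\pi^0$ on one probability space. They share all states and actions. By \eqref{eq:tele},
\[
C^{\tilde\pi}-C^\pi=J+\sum_{j<T}w_jG^j_\infty-\sum_{j<T}w_jG^j_0 .
\]
The variables $G^j_0$ are independent parts of the seed. The variable $G^j_\infty$ is independent of the run of $\pi^j$, and that run determines $G^0_\infty,\dots,G^{j-1}_\infty$. So the $G^j_\infty$ are independent as well. We apply Lemma~\ref{lem:sum} to each of the two sums.
\end{proof}

Theorem~\ref{thm:emul} and \eqref{eq:lip} give the upper bound in Theorem~\ref{thm:main}(i). For (ii), take $p=2\ell$, so that $L=\sqrt2$. One policy $\tilde\pi$ serves for all risk measures at once.

\section{Lower Bounds on Every Network}\label{sec:lower}

We now show that a single decision can lose order $\Lambda$. A \emph{two-stage problem} consists of $\eta\in(0,1]$ and independent random variables $B,X,Y_0,Y_1$. With probability $1-\eta$ its outcome is $B$. Otherwise, an action $a\in\{0,1\}$ is selected and the outcome is $X+Y_a$. An \emph{informed} rule selects $a$ after seeing $X$, and a \emph{blind} rule sees nothing. Both may randomize. The \emph{gain} is the infimal risk of blind rules minus that of informed rules.

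\begin{lemma}[Embedding]\label{lem:embed}
Suppose $X=\sum_{j<T}w_jX_j$, where the $X_j$ are independent and take finitely many values in $[-1,1]$. Suppose $B,Y_0,Y_1$ take finitely many values in $[-H,H]$. Then $\Delta_\rho$ is at least $1/8$ of the gain.
\end{lemma}

\begin{proof}
We build a game with two actions. The first transition selects an active branch with probability $\eta$ and a passive branch otherwise. Until time $T$, the state records only the branch and the time, and actions have no effect. On the active branch, each agent with $d_n>j$ pays $\gamma^{j+1}X_j$ at time $T-1-j$, for $j<T$. All other costs before time $T$ are zero. At time $T$, a value $z$ is drawn from the law of $Y_{a_T}$ on the active branch, and from that of $B$ on the passive branch. An absorbing state records $z$, and all agents pay $z/H$ at every time $t\ge T$.

The team cost is $\gamma^T$ times the two-stage outcome. A centralized controller knows $X$ at time $T$, so it can follow any informed rule. At time $T$, a $d$-policy sees $c_{n,T-1-j}$ only if $j\ge d_n$, and these costs are zero. It therefore follows a blind rule. Finally, $\rho$ is homogeneous and $\gamma^T\ge\gamma(1-1/H)^H\ge1/8$.
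\end{proof}

Next we show that seeing a Gaussian cost has positive value under every regular risk measure except the expectation. We linearize $\rho$ to obtain a local utility, in the sense of Machina~\cite{machina}. It is classical that only linear and exponential utilities rank gambles independently of past costs; see~\cite{marthe} for the role of this fact in dynamic programming. Linearizing at a heavy-tailed law excludes the exponential case.

\begin{lemma}\label{lem:gain}
Let $\rho$ be regular and different from the expectation. There is a two-stage problem with positive gain in which $X$ is standard normal, $B\in L^p$, $Y_0=0$, and $Y_1\in\{-1,1\}$.
\end{lemma}

\begin{proof}
Let $Z$ have density $v(z)=\frac14e^{-\sqrt{|z|}}$. Its survival function $S$ is strictly decreasing, and $S(z)\ge\frac12e^{-\sqrt{|z|}}$. Let $\sigma$ support $\rho$ at $Z$, as in Proposition~\ref{prop:spec}.

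\emph{Step 1: $\sigma$ is not constant.} Otherwise $\rho(Z)=\E Z$. Take any $W\in L^p$, with supporting spectrum $\sigma'$. Then $\int\sigma'q_Z\le\rho(Z)=\int q_Z$. Since $\sigma'$ is nondecreasing and $q_Z$ is strictly increasing, Chebyshev's integral inequality forces $\sigma'=1$ almost everywhere. So $\rho(W)=\E W$ for all $W$, a contradiction.

\emph{Step 2: choice of the gamble.} Let $u$ be a primitive of $u'(z)=\sigma(1-S(z))$. Since $u'$ is nondecreasing and $\E u'(Z)=1$,
\begin{equation}\label{eq:growth}
0\le u'(z)\le1/S(z)\le2e^{\sqrt{|z|}} .
\end{equation}
The increments $\delta_k=u(k+1)-u(k)$, $k\in\mathbb Z$, are nonnegative and nondecreasing. By Step 1, $\delta_{k-1}<\delta_k$ for some $k$. By \eqref{eq:growth}, the increments cannot grow geometrically, so some $i>k$ has $\delta_{i-1}/\delta_i>\delta_{k-1}/\delta_k$. Choose $\theta\in(0,1)$ with $\theta/(1-\theta)$ strictly between these two ratios. Let $Y_1=1$ with probability $\theta$, and $Y_1=-1$ otherwise. The continuous function $A(z)=\E u(z+Y_1)-u(z)$ then has $A(k)>0>A(i)$.

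Consider the informed rule $a^*=\mathbf 1_{A(X)<0}$. Put $W_*=X+Y_{a^*}$, and $W_a=X+Y_a$ for $a=0,1$. As $X$ has a positive density,
\begin{equation}\label{eq:adv}
\begin{aligned}
\E u(W_0)-\E u(W_*)&=\E(-A(X))_+>0,\\
\E u(W_1)-\E u(W_*)&=\E(A(X))_+>0 .
\end{aligned}
\end{equation}
All expectations are finite by \eqref{eq:growth}.

\emph{Step 3: choice of $B$ and $\eta$.} The density $v_*$ of $W_*$ is at most a sum of three shifted normal densities. So $\eta v_*\le v/2$ for all small $\eta$. For such $\eta$, give $B$ the density $(v-\eta v_*)/(1-\eta)$. The outcome of the rule $a^*$ then has exactly the law of $Z$.

The outcome $Z_a$ of the constant action $a$ has survival function $S+\eta e_a\ge S/2$, where $e_a=S_{W_a}-S_{W_*}$. By \eqref{eq:dist},
\[
\frac{\rho_\sigma(Z_a)-\rho(Z)}{\eta}=\int_{\mathbb R}\frac{\phi(S+\eta e_a)-\phi(S)}{\eta}\,dz .
\]
By concavity, the slopes of $\phi$ on $[S/2,1]$ lie in $[0,2/S]$. The integrand is thus dominated by $2|e_a|/S$, which is integrable because $e_a$ has Gaussian tails. Also, $\phi'(S(z))=u'(z)$ for all but countably many $z$. As $\eta\to0$, the integral therefore tends to $\int u'e_a=\E u(W_a)-\E u(W_*)$, which is positive by \eqref{eq:adv}.

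Fix $\eta$ so that $\rho_\sigma(Z_a)>\rho(Z)$ for both actions. The outcome of a blind rule is a mixture of $Z_0$ and $Z_1$. Since $\rho\ge\rho_\sigma$ and $\rho_\sigma$ is concave in the law, its risk is at least $\min_a\rho_\sigma(Z_a)>\rho(Z)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Let $3\varepsilon$ be the gain of the problem in Lemma~\ref{lem:gain}. Realize its hidden cost as $X=\Lambda^{-1}\sum_{j<T}w_j\zeta_j$, with independent standard normal $\zeta_j$. Choose an odd function $\varphi$ with finitely many values such that $\|\zeta_0-\varphi(\zeta_0)\|_p\le\varepsilon/(L\sqrt p)$, and set $X'=\Lambda^{-1}\sum_{j<T}w_j\varphi(\zeta_j)$. The differences $\zeta_j-\varphi(\zeta_j)$ are independent and symmetric. The inequalities of Khintchine and Minkowski therefore give $\|X-X'\|_p\le\varepsilon/L$. Choose also a finitely valued function $B'$ of $B$ with $\|B-B'\|_p\le\varepsilon/L$.

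Replace $(B,X)$ by $(B',X')$. By \eqref{eq:lip}, the risk of each blind rule changes by at most $\varepsilon$. An informed rule for $X$ can still be followed, by sampling $X$ from its conditional law given $X'$, and its risk also changes by at most $\varepsilon$. So the new gain is at least $\varepsilon$.

Let $\beta\ge1$ bound $|\varphi|$ and $|B'|$. Both $\beta$ and $\varepsilon$ depend only on $\rho$. Multiply $B',X',Y_0,Y_1$ by $\Lambda/(3\beta)$. Since $T\le2H$ and $\Lambda\le\sqrt T\le H$, the scaled problem satisfies the hypotheses of Lemma~\ref{lem:embed}, and all its outcomes lie in $[-H,H]$. Hence $\Delta_\rho\ge\varepsilon\Lambda/(24\beta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Take the scaled problem just built for $\CVaR_{1/2}$, and replace its outcome by $-H$ with probability $1-2y$. This changes only $\eta$ and $B$. Under each rule, $\CVaR_y$ of the new outcome equals $\CVaR_{1/2}$ of the old one. So $\Delta_{\CVaR_y}\ge c\Lambda$ for an absolute $c>0$. This proves the claim when
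\[
k:=\big\lfloor\min\{\ell,\ \Lambda^2/(2w_0^2)\}\big\rfloor
\]
is less than $25$. Assume now that $k\ge25$.

Let $X=\frac12\sum_{j<T}w_j\epsilon_j$, with independent uniform signs $\epsilon_j$, and let $m=\CVaR_y(X)\in[0,H]$. We bound $m$ by a blocking argument, as in~\cite{ms}. Each $w_j^2$ is at most $\Lambda^2/(2k)$. A greedy scan thus splits the indices into $k$ blocks, each with $\sum w_j^2\ge\Lambda^2/(2k)$. Let $U_i$ be the sum of $w_j\epsilon_j$ over block $i$. H\"older's inequality and $\E U_i^4\le3(\E U_i^2)^2$ give $\E|U_i|\ge\Lambda/\sqrt{6k}$. The event that all $U_i$ are positive, with ties decided by fair coins, has probability $2^{-k}\ge y$. Conditioning on it gives
\[
m\ge\frac12\sum_{i=1}^k\E|U_i|\ge\frac{\Lambda\sqrt k}{5}.
\]

Take $\eta=1$ and $Y_0=0$. Let $Y_1=m$ with probability $y$, and $Y_1=-H$ otherwise. Action $0$ has risk $m$. Action $1$ has risk at least $\E[X+Y_1|Y_1=m]=m$. By concavity, every blind rule has risk at least $m$. Under the informed rule $a=\mathbf 1_{X>0}$, the outcome is positive only if $X>0$ and $Y_1=m$, because $X\le H$. Taking $b=0$ in \eqref{eq:cvar} bounds its risk by
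\[
\E[(X+m)\mathbf 1_{X>0}]\le\Lambda/4+m/2 .
\]
The gain is thus at least $m/2-\Lambda/4\ge\Lambda\sqrt k/20$. Lemma~\ref{lem:embed} finishes the proof.
\end{proof}

The lower bound needs some hypothesis beyond coherence and law invariance. The entropic value-at-risk has both properties, but it is minimized by Markov policies~\cite{evar}, which use no cost observations. It is not finite on any $L^p$ with $p<\infty$.

\section{The Learn-and-Emulate Algorithm}\label{sec:algo}

Theorem~\ref{thm:emul} assumes a known game, relays every cost, and has a single controller. This section removes these three restrictions.

First, we reduce the traffic. Let $D$ be the diameter of $\mathcal G$. Round each positive $d_n$ up to a power of two $d_n'$. By \eqref{eq:Lambda}, this at most doubles $\Lambda^2$, and it leaves $w_0$ unchanged. Group the agents by $d'_n$, and replace each cost by the mean cost of its group. The \emph{grouped game} has the same team cost. It also has the same $V_0$, since a centralized controller can resample the individual costs from their conditional law given the transition and the group means. A $d'$-policy for this game needs only group sums, which can be added up along a breadth-first forest rooted at the controller. For the group with delay $2^k$, an agent at depth $i\le2^k$ forwards the partial sum for step $t$ in round $2^k-i+1$ after that step. Each link carries at most $1+\lceil\log_2D\rceil$ numbers per step.

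Second, the same messages allow the controller to learn the grouped game. Algorithm~\ref{algo} lists the steps. For CVaR, Line 4 can use the dynamic program of~\cite{bo}.

\begin{algorithm}[!htp]
\caption{Learn-and-Emulate}\label{algo}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Take an exploratory action and forward group sums.
\State Form the empirical kernel $\hat P_k$ of the grouped game from the steps whose sums have all arrived.
\State Find a $1/k$-optimal centralized policy for $\hat P_k$.
\State Output its emulator $\tilde\pi_k$, built from \eqref{eq:draw} and \eqref{eq:reg} with kernel $\hat P_k$ and delays $d'$.
\EndFor
\end{algorithmic}
\end{algorithm}

Rows of $\hat P_k$ without data are arbitrary, as are the actions on histories that are impossible under $\hat P_k$.

\begin{theorem}[Learning]\label{thm:learn}
Let $\rho$ be regular, and suppose exploration visits every state-action pair infinitely often. Evaluate each $\tilde\pi_k$ on a fresh run of the true game $M$. Almost surely,
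\[
\limsup_{k\to\infty}\rho(C^{\tilde\pi_k})\le V_0(M)+\sqrt2K_\rho\Lambda ,
\]
where $K_\rho$ is the constant given by Theorem~\ref{thm:emul} and \eqref{eq:lip}.
\end{theorem}

\begin{proof}
Let $\varepsilon_k$ be the largest total variation error in a row of $\hat P_k$. Supports are finite, so $\varepsilon_k\to0$ almost surely. The runs of any policy under the true and empirical kernels can be coupled to agree through step $t$ with probability at least $1-(t+1)\varepsilon_k$. Their costs then differ by at most $2H^2\varepsilon_k$ in $L^1$, and by at most $2H$ surely. By \eqref{eq:lip}, their risks differ by at most $\varepsilon'_k=2LH(H\varepsilon_k)^{1/p}$. This holds uniformly over policies. Applying Theorem~\ref{thm:emul} to $\hat P_k$ gives
\[
\rho(C^{\tilde\pi_k})\le V_0(M)+\sqrt2K_\rho\Lambda+1/k+2\varepsilon'_k . \qedhere
\]
\end{proof}

Whatever an algorithm learns must be executed as a $d$-policy. So, unless $\rho$ is the expectation, no algorithm improves this guarantee by more than a constant factor in the worst case. With the deterministic costs of~\cite{maruf}, the learned model predicts every cost. The policy in Line 4 can then be run directly, and its risk tends to $V_0(M)$.

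Finally, suppose that there is no separate controller. Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$, and let agent $l$ select the $l$th component. It sees the state-action trajectory, a seed shared by all agents, and the costs of each agent $n$ with delay $\mathrm{dist}(n,l)$.

\begin{corollary}[Decentralized execution]\label{cor:dec}
Let $\rho$ be regular and different from the expectation. On every connected graph of diameter $D\ge1$, the worst-case excess risk of optimal decentralized execution over $V_0$ is of order $\sqrt{\min\{D,H\}}$, with constants depending only on $\rho$.
\end{corollary}

\begin{proof}
Every agent knows every cost with delay $D$. Using the shared seed, all agents can run the same emulator for $d_n\equiv D$ and play their own components. Here $\Lambda^2=\min\{D,T\}$, which gives the upper bound.

For the lower bound, take two vertices at distance $D$. One of them, say $l$, is at distance at least $D/2$ from at least half of the agents. Consider games in which only agent $l$ has more than one action. This is the setting of Theorem~\ref{thm:main} with $d_n=\mathrm{dist}(n,l)$, and \eqref{eq:Lambda} gives $\Lambda^2\ge\frac18\min\{D,T\}$.
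\end{proof}

\section{Evaluation on Example Networks}\label{sec:ex}

Formula \eqref{eq:Lambda} gives the order of the price directly. For a controller at one vertex, we obtain the following values.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Graph on $N$ agents & Order of $\Delta_\rho$\\
\hline
Complete graph or star & $1$\\
Bounded-degree expander & $\min\{\sqrt{\log N},\sqrt H\}$\\
Square grid & $\min\{N^{1/4},\sqrt H\}$\\
Ring & $\min\{\sqrt N,\sqrt H\}$\\
\hline
\end{tabular}
\end{center}

For comparison, $C$ ranges over $[-H,H]$. On a fixed graph, the normalized loss $(1-\gamma)\Delta_\rho$ therefore vanishes linearly as $\gamma\to1$.

With a single controller, the diameter does not determine the price. Attach a path of $m\le N/2$ agents to a clique that contains the controller. Then $\Lambda^2$ is of order $1+(m/N)^2\min\{m,H\}$. The price stays bounded for $m\le N^{2/3}$, although the diameter is at least $m$.

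\section{Conclusion}\label{sec:concl}

In this paper, we determined how much a communication graph costs a risk-aware team with random local costs. Among regular risk measures, only the expectation lets the network always reach the centralized optimum. For all the others, the worst-case loss is of order $\Lambda$, the standard deviation of the cost that can be in transit at one moment. A single decision can incur this loss, and our emulator shows that an arbitrarily long sequence of decisions incurs no more, up to a constant factor.

Our CVaR bounds do not match in $y$ once $\log(1/y)$ approaches or exceeds $\Lambda^2/w_0^2$. In particular, we do not know whether the price of a one-step delay is bounded uniformly in $y$ and $\gamma$. We have also not optimized the constants or the cost of sampling from \eqref{eq:draw}. A model-free version of that step would be useful for large state spaces.

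\end{document}
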